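# Memory-Pass-Regret Trade-Off for Streaming Adversarial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits with adversarial rewards when the $n$ arms arrive in a stream, only $m<n$ of them can be stored, and only $P$ passes are allowed. This problem was left open by He, Ye and Zhang. When statistics may be stored freely, we prove that the minimax regret over $T$ rounds is
$$\sqrt{nT}+\frac{n-m}{n}\cdot\frac TP$$
up to logarithmic factors in $n$, for all $2\le m<n\le T$ and all $P$. When the whole memory is $O(m)$ words and $m$ is at least polylogarithmic in $T$, we achieve regret $\tilde O\big(\sqrt{nT}+\frac{n-m}{m}\cdot\frac TP\big)$. Here $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $T$. This bound is tight for $m=\Omega(n)$, and tight up to a further factor $n^{o(1)}$ for $m=n^{o(1)}$. Thus the number of passes needed for near-optimal regret grows like $\sqrt T$, against $\log\log T$ for stochastic rewards. Moreover, forgetting the statistics of discarded arms, which is harmless for stochastic rewards, can cost a factor $n^{1-o(1)}$.

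## 1 Introduction

In the adversarial multi-armed bandit (MAB) problem, an adversary fixes reward vectors $r_1,\dots,r_T\in[0,1]^n$ in advance. In round $t$ the player pulls an arm $A_t$ and sees only $r_t(A_t)$. The regret is
$$R(T)=\max_{i\in[n]}\sum_{t=1}^T r_t(i)-\mathbb E\sum_{t=1}^T r_t(A_t),$$
and its minimax value is $\Theta(\sqrt{nT})$ [ACFS02, AB09].

In the streaming model, the player can pull only the $m$ arms it has stored, and it obtains other arms by advancing through $P$ passes over the stream. For stochastic rewards this model is well understood. Following [MPK21, AKP22, Wan23], He, Ye and Zhang [HYZ25] determined the regret in all four parameters. The exponent of $T$ is $2^P/(2^{P+1}-1)$, so about $\log\log T$ passes remove the effect of limited memory. Their bounds also show that the scarce resource is the number of stored arms: unlimited room for statistics does not help.

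For adversarial rewards, regret $\tilde O(\sqrt{nT})$ was recently achieved in polylogarithmic memory [XWH+26]. That result lets the player reach any arm in any round, which corresponds to $P=T$. The case of a limited number of passes is posed as an open problem in [HYZ25, Section 2.1.2]. The stochastic algorithms do not apply, since an arm that was rightly discarded may become the best one at any time. Spending one pass on each switch of a low-switching algorithm [AT18] gives regret $O(T\sqrt{n/P})$, which is optimal only when $P$ is linear in $T$.

We show that the correct dependence on the number of passes is an additive term of order $T/P$, and we study how its coefficient depends on the memory.

### 1.1 Main results

We consider both memory models of [HYZ25]. The *relaxed model* limits only the number of stored arms. The *standard model* also limits the total memory to $O(m)$ words. Throughout, $2\le m<n\le T$ and $P\ge1$.

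**Theorem 1.** *In the relaxed model, there is a $P$-pass algorithm with*
$$R(T)=O\Big(\sqrt{nT\log n}+\frac{n-m}{n}\cdot\frac{T\log n}{P}\Big).$$

**Theorem 2.** *There is a constant $C$ such that, in the standard model with $m\ge C\log^7T$, there is a $P$-pass algorithm with*
$$R(T)=\tilde O\Big(\sqrt{nT}+\frac{n-m}{m}\cdot\frac TP\Big).$$

Our first lower bound matches Theorem 1 for all parameters, and Theorem 2 for $m=\Omega(n)$.

**Theorem 3.** *Every $P$-pass algorithm, even in the relaxed model, has an instance on which*
$$R(T)=\Omega\Big(\sqrt{nT}+\frac{n-m}{n\log\frac{en}{n-m}}\cdot\frac TP\Big).$$

For small $m$, the second term of Theorem 2 exceeds that of Theorem 1 by a factor of almost $n$. This loss is necessary.

**Theorem 4.** *There is a constant $C'$ with the following property. Let $m\le n/2$ and $W\ge\log_2T$. Every $P$-pass algorithm that stores $m$ arms and keeps $W$ bits in total between rounds has an instance on which*
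$$R(T)=\Omega\Big(\frac{e^{-C'\sqrt{\log n}}}{W}\cdot\min\Big\{T,\ \frac{n}{mW}\cdot\frac TP\Big\}\Big).$$
*This holds even if every pass has the order $1,\dots,n$.*

The standard model has $W=O(m\log T)$. Table 1 summarizes the consequences.

**Table 1: Adversarial bandits with limited memory**

| | Memory | Passes | Regret |
|---|---|---|---|
| from [AT18] | relaxed | $P\le T$ | $O(T\sqrt{n/P})$ |
| [XWH+26] | polylogarithmic | unlimited | $\tilde\Theta(\sqrt{nT})$ |
| this work | relaxed, $2\le m<n$ | any $P$ | $\tilde\Theta\big(\sqrt{nT}+\frac{n-m}{n}\frac TP\big)$ |
| this work | standard, $m=\Omega(n)$, $m\ge C\log^7T$ | any $P$ | $\tilde\Theta\big(\sqrt{nT}+\frac{n-m}{n}\frac TP\big)$ |
| this work | standard, $C\log^7T\le m\le n^{o(1)}$ | any $P$ | $\tilde\Theta\big(\sqrt{nT}+\min\{T,\frac{nT}{P}\}\big)$, up to $n^{o(1)}$ |

In particular, let $T\ge n^2$. Regret $\tilde O(\sqrt{nT})$ takes $\tilde\Theta\big(1+\frac{n-m}{n}\sqrt{T/n}\big)$ passes in the relaxed model. With polylogarithmic total memory it takes $\sqrt{nT}$ passes, up to factors $n^{o(1)}$ and $\mathrm{polylog}\,T$.

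Two cases of the standard model are not settled here. Theorem 2 does not cover $m<C\log^7T$. For $m=n^c$ with $0<c<1$ and $P\ge n$, we determine the dependence on $T$ and $P$, but only place the coefficient of $T/P$ between $\tilde\Omega(1+n^{1-o(1)}/m^3)$ and $\tilde O(n/m)$.

### 1.2 Overview of our algorithms and techniques

**Two slots.** A pass lets us watch each arm during one contiguous stretch of time. Rewards within the stretch may be correlated, so the resulting estimates have large variance. However, this extra variance is large only if two arms drawn from the current distribution typically differ over such a stretch. A player holding both arms can then beat their average, and this profit cancels the variance.

The principle that the better of two samples pays for variance comes from learning with queried hints [BGI+23]. A related cancellation within blocks is used in [Gan26]. In our setting, the better arm must be found by single pulls and the arms come in a prescribed order.

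**Large memory.** As in the best arm retention routine of [HYZ25], we expose only a random set of about $n-m$ arms to the risk of being absent. This gives the factor $(n-m)/n$.

**Small memory.** We design a simple procedure that recovers a $1/\mathrm{polylog}\,T$ fraction of the regret of any baseline. It keeps a randomly probed arm while that arm leads the baseline. To free memory, an arm whose lead reaches $2^k$ occasionally removes all arms with lead below $2^{k+1}$. Such an event earns $2^k$, and it destroys fewer than $2^{k+1}$ of the opportunities to catch the best arm. So either the removals are profitable or the best arm is caught. We then chain polylogarithmically many copies of the procedure.

Pools of sampled arms come from [PZ23, PR23], and the analysis through copies of the best arm that cannot affect the pool comes from [PR23]. Charging exploration to an independent reference learner, run on a subsample of the rounds, is the key step of [XWH+26]. Repeatedly profiting from leads over a baseline appears in [AFK+26] under full information. What we add is the removal rule and its linear accounting. They let us control how often each arm is fetched, and for $P=T$ they give a short proof of the theorem of [XWH+26].

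The ideas behind the lower bounds are described in Section 6.

### 1.3 Related work

Streaming stochastic bandits were also studied in [LSPY18, AW20, YZZ25]. For adversarial bandits with random access to the arms, sublinear memory was first considered in [XZ21]. With polylogarithmic memory, regret $\tilde O(nT^{2/3})$ [BGW+26] and $\tilde O(n^{1/3}T^{2/3})$ [BCC26] preceded [XWH+26].

Our model is also related to switching costs. If one arm is held and each change costs one unit, the regret is $\tilde\Theta(n^{1/3}T^{2/3})$ [DDKP14, Gan26]. Holding and observing two arms restores a $\sqrt T$ rate [SLJ22]. Our two-slot algorithm changes its stored arms $O(nP)$ times. Hence both its regret and its number of changes can be $O(\sqrt{nT\log n})$, with a single observation per round.

### 1.4 Organization of the paper

Section 2 defines the model. Section 3 proves Theorem 1 for $m=2$, and Section 4 treats general $m$. Section 5 proves Theorem 2. The lower bounds are explained in Section 6 and proved in Section 7.

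## 2 Preliminaries

Logarithms are natural unless a base is shown. We write $e_j$ for the $j$-th unit vector and $i^*$ for a best arm.

### 2.1 Adversarial bandits in the streaming model

An instance consists of the rewards and one permutation of $[n]$ for each pass, all fixed before the game. The player knows $n,m,P,T$. In each round it may read any number of further arms from the stream, seeing their indices, and it may store or discard arms. It then pulls one of its at most $m$ stored arms. Our algorithms have a free slot whenever they read, while our lower bounds do not require this.

A word has $\Theta(\log T)$ bits. Between rounds, the algorithm of Theorem 2 keeps no record of any discarded arm, as required in [HYZ25]. Theorem 4 places no restriction on what the $W$ bits describe.

**A remark on the adversary.** Rewards must be fixed in advance for the problem to be interesting. Let $m\le n/4$, and end a phase whenever $\lceil n/2\rceil$ distinct arms have been pulled in it. An adaptive adversary can give reward $1$ exactly to the arms not yet pulled in the current phase. Each complete phase needs at least $n/4$ reads, so the player earns $O(nP)$, while some arm earns at least $T/2$.

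### 2.2 Exponential weights

Given a prior $\pi$, a rate $\eta>0$ and vectors $x_1,x_2,\dots$, *exponential weights* uses the distributions $w_s(j)\propto\pi_j\exp(-\eta\sum_{s'<s}x_{s'}(j))$.

**Proposition 5.** *If $\eta x_s(j)\ge-1$ for all $s,j$, then*
$$\sum_s\langle w_s,x_s\rangle\le-\frac1\eta\log\sum_j\pi_je^{-\eta\sum_sx_s(j)}+\eta\sum_{s,j}w_s(j)x_s(j)^2.$$
*For each $j$, the first term on the right is at most $\sum_sx_s(j)+\eta^{-1}\log(1/\pi_j)$.*

This standard bound follows by telescoping the logarithm of the total weight, using $e^{-y}\le1-y+y^2$ for $y\ge-1$.

## 3 Upper Bound Analysis for the $m=2$ Case

In Sections 3 and 4 we use losses $\ell_t=1-r_t$ and put $\delta=\sqrt{n\log n/T}$. We may assume $\delta\le1$, since otherwise Theorem 1 is trivial. We may also assume $P\ge3$. For $P\le2$, it suffices to store $m$ random arms and run Exp3 [ACFS02] on them, which gives regret $O(\delta T)+\frac{n-m}{n}T$.

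Our routine handles a set $H$ of $h\le n$ arms with two slots. Divide time into *blocks*, each consisting of $h$ *cells* of $b$ rounds, and set
$$b=\Big\lceil\frac{T}{h\lfloor(P-1)/2\rfloor}\Big\rceil,\qquad B=hb,\qquad\zeta=\min\{1/b,\delta\}.$$
There are at most $\lfloor(P-1)/2\rfloor$ blocks. Pad the last one with zero losses, so that the total length is at most $3T$. Since $B\le4T/P+h$ and $n\log n=\delta^2T$,
$$\frac{h\log n}{\zeta}\le\Big(B+\frac n\delta\Big)\log n\le\frac{4T\log n}{P}+2\delta T.\tag{1}$$

### 3.1 The algorithm

Let $p$ be a distribution on $H$ with full support. Define
$$\alpha_j=\tfrac12\min\{1,hp_j\},\qquad\nu_j=\frac{\alpha_j}{2h}+\Big(1-\sum_{i\in H}\frac{\alpha_i}{2h}\Big)p_j.$$
Then $\nu$ is a distribution with $\nu\le2p$, so $2p-\nu$ is also a distribution.

**Algorithm 1: Block$(H,p)$.** Set $\hat D=0\in\mathbb R^H$. Run one of the following modes, chosen uniformly, and return $\hat D$.

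- **Scan.** Draw $I\sim p$ and an independent uniform shift $U\in\{-h+1,\dots,h\}$. Let $\sigma(j)\in[h]$ be the rank of $j$ among $H$ in the second pass allotted to this block. Arm $j$ *visits* cell $\sigma(j)+U$ if this number lies in $[h]$. In each round $t$ of that cell, draw $\xi_t\sim\mathrm{Bernoulli}(\alpha_j)$, and pull $j$ if $\xi_t=1$ and $I$ otherwise. Set
$$\hat D_j=6h\sum_{t\text{ in the cell}}\Big(\frac{\xi_t\ell_t(j)}{\alpha_j}-\frac{(1-\xi_t)\ell_t(I)}{1-\alpha_j}\Big).$$
In cells without a visitor, pull $I$.
- **Duel.** Draw $I,I'\sim p$ independently, and regard them as two options even if they coincide. In each cell, restart exponential weights on the two options, with uniform prior and rate $\zeta$. In each round, pull an option drawn from the weights. Feed it its loss divided by its probability, and feed the other option zero.
- **Rest.** Draw one arm from $2p-\nu$ and pull it throughout the block.

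Each block is allotted two passes. The first fetches the one or two drawn arms. The second supplies the visitors, which are needed in stream order. Unread parts of these passes are skipped once the block ends. Two slots therefore suffice.

### 3.2 The analysis

Let $L(j)$ be the total loss of arm $j$ in the block, and let $Q=\mathbb E\sum_jp_j\hat D_j^2$.

**Lemma 6.** *For any fixed losses in $[0,1]$, Algorithm 1 satisfies $\hat D_j\ge-12B$ and $\mathbb E\hat D_j=L(j)-\langle p,L\rangle$. Its expected loss is at most*
$$\langle p,L\rangle-\frac{\zeta}{216h}Q+\zeta B.$$

*Proof.* The first claim follows from $\alpha_j\le1/2$. For each arm $j$ and cell $c$, the event that the mode is Scan and $j$ visits $c$ has probability $1/(6h)$, independently of $I$. This gives the mean.

Let $L_c(j)$ be the loss of $j$ in cell $c$, and put
$$V=\sum_c\sum_{i,j}p_ip_j\big(L_c(i)-L_c(j)\big)^2.$$
Given $I$ and the visited cell, the summands of $\hat D_j/(6h)$ are independent, each with variance at most $1/\alpha_j+2$. Also $\sum_jp_j/\alpha_j\le2\sum_j(p_j+1/h)=4$. Hence
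$$Q\le6hV+36hB.\tag{2}$$

In each round of Scan, the pulled arm has law $\nu$. So the expected losses of Scan and Rest add up to $2\langle p,L\rangle$.

For Duel, fix $I,I'$ and a cell $c$, and let $d=L_c(I)-L_c(I')$. Apply Proposition 5 and take expectations. The quadratic term is at most $2\zeta b$. The logarithmic term is concave in the loss estimates, which are unbiased. By Jensen's inequality, the expected loss in the cell is at most
$$\frac{L_c(I)+L_c(I')}{2}-\frac1\zeta\log\cosh\frac{\zeta d}{2}+2\zeta b.$$
We have $|\zeta d|\le1$, and $\log\cosh y\ge y^2/3$ for $|y|\le1$. Thus Duel has expected loss at most $\langle p,L\rangle-\zeta V/12+2\zeta B$.

Averaging the three modes gives $\langle p,L\rangle-\zeta V/36+2\zeta B/3$. Now apply (2). ∎

*Proof of Theorem 1 for $m=2$.* Take $H=[n]$. In each block, choose $p$ by exponential weights on the earlier vectors $\hat D$, with uniform prior and $\eta=\zeta/(216n)$. Then $\eta\hat D_j\ge-1$. Conditioned on the earlier blocks, $\mathbb E\langle p-e_{i^*},\hat D\rangle=\langle p,L\rangle-L(i^*)$. The quadratic term of Proposition 5 cancels the negative term of Lemma 6. Therefore
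$$R(T)\le\frac{216\,n\log n}{\zeta}+3\zeta T,$$
and (1) finishes the proof. ∎

## 4 Upper Bound Analysis for the Relaxed Model

Let $m\ge3$. In the first pass, store $m-2$ uniformly random arms permanently and call them *residents*. Let $G$ be the set of the other $g=n-m+2$ arms.

### 4.1 The algorithm

We merge the residents into a virtual arm $0$. In every round an inner learner draws a resident $a_t$, and $\ell_t(0)=\ell_t(a_t)$. Put $H=G\cup\{0\}$. The virtual arm needs no fetching and has rank $1$ in every scan.

The inner learner learns slowly when it is rarely used. We compensate with a bonus, a standard device for combining bandit algorithms (cf. [ACFS02, ALNS17]).

**Algorithm 2.** Maintain exponential weights $w$ on $H$ with rate $\eta=\zeta/(2400h)$. The prior is $\pi_j=1/(2n)$ for $j\in G$ and $\pi_0=1-g/(2n)$. In each block:

1. Set $\theta=(w_0+\delta)/4$ and $\beta=\delta B/\theta$. Define $p$ by $w=\frac{w_0}{4}e_0+(1-\frac{w_0}{4})p$.
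2. Make each round a *training round* independently with probability $\theta$. In a training round, pull $a_t$.
3. Run Block$(H,p)$. In training rounds, omit its pull and report loss zero to it.
4. Update $w$ with $x=\hat D/(1-\theta)-\beta e_0$.

The inner learner draws $a_t$ from exponential weights $v_t$ on the residents, with uniform prior and rate $\delta/n$. It is updated only in training rounds, with the vector $\frac{\ell_t(a_t)}{\theta v_t(a_t)}e_{a_t}$.

### 4.2 The analysis

*Proof of Theorem 1 for $m\ge3$.* The inner estimates are unbiased, and their $v_t$-weighted second moment is at most $n/\theta$. By Proposition 5, every resident $i$ satisfies
$$\mathbb E\sum_t\ell_t(0)-\sum_t\ell_t(i)\le\delta T+\mathbb E\sum_{\text{blocks}}\beta.\tag{3}$$

Condition on the history before a block, and let $\bar L(j)$ be the expected loss of $j\in H$ in it. Note that
$$\theta\le\tfrac12,\qquad w\le\tfrac43p,\qquad\beta\le4B,\qquad w_0\beta\le4\delta B.$$
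Within the block, the training coins and the arms $a_t$ are independent of the randomness of Algorithm 1. We may therefore condition on them and apply Lemma 6 to the losses with training rounds set to zero. The coin of round $t$ is independent of $a_t$, so these modified losses have expected totals $(1-\theta)\bar L$. It follows that
$$\mathbb E\langle w-e_j,x\rangle=\langle w,\bar L\rangle-\bar L(j)-w_0\beta+\beta\,\mathbf 1[j=0].\tag{4}$$
Let $Q=\mathbb E\sum_jp_j\hat D_j^2$, now averaged over all randomness in the block. Since $\theta e_0+(1-\theta)p=w+\frac\delta4(e_0-p)$, the expected loss in the block is at most
$$\langle w,\bar L\rangle+\frac{\delta B}{4}+\zeta B-\frac{\zeta}{216h}Q.\tag{5}$$

Next, $x_j\ge-28B$ and $\eta B\le1/2400$, so Proposition 5 applies to $w$. Its quadratic term in this block satisfies
$$\eta\,\mathbb E\sum_jw_jx_j^2\le\eta\,(11Q+2w_0\beta^2)\le\frac{\zeta}{216h}Q+\frac{\delta B}{75}.\tag{6}$$
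Summing (4), (5) and (6) over the blocks gives, for every $j\in H$,
$$\mathbb E\sum_t\big(\ell_t(A_t)-\ell_t(j)\big)+\mathbf 1[j=0]\,\mathbb E\sum_{\text{blocks}}\beta\le\frac{\log(1/\pi_j)}{\eta}+18\delta T.$$

If $i^*\in G$, take $j=i^*$. This happens with probability $g/n$. Otherwise take $j=0$, add (3), and use $\log(1/\pi_0)\le g/n$. Altogether,
$$R(T)\le\frac gn\cdot\frac{1+\log(2n)}{\eta}+19\delta T.$$
The theorem follows from (1) and $g\le3(n-m)$. ∎

## 5 Upper Bound Analysis for the Standard Model

Fix $i^*$. By rounding every reward independently and without bias, and conditioning on the rounded table, we may assume that rewards lie in $\{0,1\}$. The bounds below hold against any fixed arm, so the rounding does not affect the conclusion. Set
$$\Lambda=\lfloor\log_2T\rfloor+1,\qquad K=10\Lambda^3,\qquad\lambda=\frac1{4K}.$$

### 5.1 A procedure that improves a baseline

A *stage* runs for $N\le T$ steps. At step $t$ it is given a baseline arm $u_t$, from a sequence fixed in advance. Its parameters are probing rates $\mu_i>0$ with $\mu=\sum_i\mu_i\le\lambda$.

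The stage keeps a pool of *tickets*, initially empty. A ticket has an arm, an integer *lead*, and independent coins numbered $0,\dots,\Lambda-1$, each showing heads with probability $1/(2\Lambda)$. An arm may have several tickets.

**Algorithm 3: one step of a stage.**

1. Draw $k\in[K]$ uniformly. The *recommendation* $u'_t$ is the arm of the $k$-th ticket if there is one, and $u_t$ otherwise.
2. Take exactly one of the following actions.
   - With probability $\lambda$, *check the baseline*: pull $u_t$, and subtract the reward from every lead.
   - For each $i\in[n]$, with probability $\mu_i$, *probe* $i$: pull it, and add the reward to the leads of its tickets. If the reward is $1$, also issue a new ticket for $i$ with lead $1$.
   - For each arm $i$ that has a ticket, with probability $\lambda-\mu_i$, *test* $i$: pull it, and add the reward to the leads of its tickets.
   - With the remaining probability, pull $u_t$ and ignore the result.
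3. Each ticket whose lead equals some $2^k$ for the first time inspects its coin $k$. On heads, it *fires with value* $2^k$.
4. For each firing of value $z$, remove all tickets with lead below $2z$, including the one that fired. Also remove all tickets with lead $0$.
5. If $K$ tickets remain, the stage *fails*. It removes all tickets, and from then on only pulls and recommends the baseline.

**Lemma 7.** *A stage fails with probability at most $T^{-2}$.*

*Proof.* After line 4, consider the tickets whose largest lead so far lies in $[2^k,2^{k+1})$. Each of them inspected its coin $k$ after the most recent firing of value $2^k$, since otherwise that firing would have removed it. So failure implies that, for some $k$, $10\Lambda^2$ consecutive inspections of coins numbered $k$ gave tails. For each $k$ there are at most $T$ inspections, and their outcomes are independent. The probability is at most $\Lambda Te^{-5\Lambda}\le T^{-2}$. ∎

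The *final lead* of a ticket is its lead when it is removed or when the stage ends. Let $Z\ge0$ be the sum of all final leads, and let $\Delta=\sum_{t\le N}(r_t(i^*)-r_t(u_t))$. The next lemma is the core of the argument.

**Lemma 8.** $2\,\mathbb EZ\ge\lambda\Delta-2\lambda/\mu_{i^*}-2$.

*Proof.* Consider an auxiliary process with three changes:

- it never fails;
- it tests $i^*$ with probability $\lambda-\mu_{i^*}$ even when $i^*$ has no ticket;
- among the other arms with tickets, only the $K$ of smallest index can be tested.

Testing an arm without tickets leaves the pool unchanged. So the two pools can be coupled to agree until the stage fails. Since $0\le Z\le T^2$, Lemma 7 shows that $\mathbb EZ$ changes by at most $1$. We analyze the auxiliary process.

Generate each action as follows. First decide whether it is a baseline check (probability $\lambda$), a probe or test of $i^*$ (probability $\lambda$), or something else. In the last case, the choice depends only on the tickets of arms other than $i^*$. In the second case, an independent mark specifies either a test, or a probe together with the coins of the potential new ticket.

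Call a probe of $i^*$ *quiet* if all these coins show tails. A mark is quiet with probability
$$\frac{\mu_{i^*}}{\lambda}\Big(1-\frac1{2\Lambda}\Big)^\Lambda\ge\frac{\mu_{i^*}}{2\lambda}.$$
Let $\mathcal G$ record all the randomness except the distinction between tests of $i^*$ and quiet probes. Tickets from quiet probes never fire and do not affect the choice of actions. Hence $\mathcal G$ determines all firings. Let $F$ be the sum of their values.

Let $X_t$ be the total reward from probes and tests of $i^*$ up to step $t$, minus the total reward from baseline checks. This walk is determined by $\mathcal G$, has increments in $\{-1,0,1\}$, and satisfies $\mathbb EX_N=\lambda\Delta$.

Put $X=\max\{X_N,0\}$. For $v\in[X]$, let $s_v$ be the last step at which the walk moves from $v-1$ to $v$. A ticket issued at $s_v$ has lead $X_t-v+1\ge1$ at each step $t\ge s_v$ of its life. So only a firing can remove it.

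Call $v$ *blocked* if some firing of value $z$, at a step $t\ge s_v$, has $X_t-v+1<2z$. That firing blocks fewer than $2z$ values. Thus at most $2F$ values are blocked.

Given $\mathcal G$, tickets are issued at the steps $s_v$ independently, each with probability at least $\mu_{i^*}/(2\lambda)$. Indeed, the probability is $1$ if $\mathcal G$ shows a probe that is not quiet. Otherwise it is at least the unconditional probability of a quiet mark. Let $v^*$ be the least unblocked $v$ whose ticket is issued, or $X+1$ if there is none. Then
$$\mathbb E[v^*-1\mid\mathcal G]\le2F+2\lambda/\mu_{i^*}.$$

If $v^*\le X$, its ticket never fires and ends with lead $X-v^*+1$. The tickets that fire contribute $F$ to $Z$. In all cases, therefore, $2Z\ge2F+X-(v^*-1)$. Taking expectations proves the lemma. ∎

**Lemma 9.** *The pulls $A_t$ and the recommendations $u'_t$ of a stage satisfy*
$$\mathbb E\sum_t\big(r_t(u_t)-r_t(A_t)\big)\le2\mu N,\tag{7}$$
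$$\mathbb E\sum_t\big(r_t(u'_t)-r_t(u_t)\big)\ge2\lambda\Delta-\frac{4\lambda}{\mu_{i^*}}-4\mu N-4.\tag{8}$$

*Proof.* Let $S$ be the number of tickets issued, so $\mathbb ES\le\mu N$. Consider a ticket of arm $i$ present at the start of step $t$. Its lead changes by $\lambda(r_t(i)-r_t(u_t))$ in conditional expectation, and it is selected in line 1 with probability $1/K$. All leads start at $1$. So the left side of (8) equals $\frac1{K\lambda}\mathbb E[Z-S]=4\,\mathbb E[Z-S]$, and Lemma 8 gives (8).

In (7), probes contribute at most $\mu N$. For tests, note that the oldest ticket of an arm has the largest lead, so it is removed no earlier than the others. The steps that begin with $i$ in the pool are thus partitioned by the lifetimes of the tickets issued when $i$ had none. By the same drift formula, the tests of $i$ contribute
$$\Big(1-\frac{\mu_i}{\lambda}\Big)\,\mathbb E\sum_{\text{these tickets}}(1-\text{final lead}).$$
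The sum over $i$ is at most $\mathbb ES\le\mu N$. ∎

### 5.2 Chaining the stages

Choose rates $\rho_i>0$ whose sum $\rho$ lies in $[1/T,\lambda^2]$. Let $J\ge1$ be the largest integer with $\lambda(1-\lambda)^{J-1}\ge\rho/\lambda$, and put $\gamma_j=\lambda(1-\lambda)^{J-j}$ for $0\le j\le J$. Then
$$J\le1+\lambda^{-1}\log T,\qquad\gamma_0<\rho/\lambda\le\gamma_1,\qquad0\le1-\sum_{j=1}^J\gamma_j\le\rho/\lambda^2.$$

**Algorithm 4.** Run $J$ stages with independent randomness, where stage $j$ has probing rates $\mu_i=\rho_i/\gamma_j$. In round $t$:

1. Let $u_t^0$ be arm $1$. For $j=1,\dots,J$, let $u_t^j$ be the recommendation of stage $j$ with baseline $u_t^{j-1}$, drawn by line 1 of Algorithm 3.
2. Independently assign the round to at most one stage, choosing $j$ with probability $\gamma_j$. That stage executes lines 2–5. If the round is unassigned, pull arm $1$.

**Lemma 10.** *Suppose every probed arm is available. Then the regret of Algorithm 4 against $i^*$ is at most $2/\rho_{i^*}+O(\Lambda^7\rho T)$.*

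*Proof.* Let $R_j=\mathbb E\sum_{t\le T}(r_t(i^*)-r_t(u_t^j))$. Condition on all assignments and on the randomness of the stages before $j$. The steps and the baseline of stage $j$ are then fixed, so Lemma 9 applies.

The assignment of round $t$ is independent of $u_t^{j-1}$ and $u_t^j$. Averaging (8) therefore gives
$$\gamma_j(R_{j-1}-R_j)\ge2\lambda\gamma_jR_{j-1}-\frac{4\lambda\gamma_j}{\rho_{i^*}}-8\rho T.$$
Put $y_j=\gamma_j(R_j-2/\rho_{i^*})$. The inequality becomes
$$y_j\le\frac{1-2\lambda}{1-\lambda}\,y_{j-1}+8\rho T.$$
The coefficient lies in $[0,1-\lambda]$, and $y_0\le\rho T/\lambda$. By induction, $y_j\le8\rho T/\lambda$ for all $j$.

By (7), the rounds assigned to stage $j$ contribute regret at most
$$\gamma_jR_{j-1}+2\rho T\le\frac{2\gamma_j}{\rho_{i^*}}+\frac{18\rho T}{\lambda}.$$
The unassigned rounds contribute at most $\rho T/\lambda^2$. Sum over $j$ and use $J/\lambda=O(\Lambda^7)$. ∎

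### 5.3 The algorithm for streaming MAB

*Proof of Theorem 2.* If $\sqrt{n/T}>\lambda^2$, then $T=\tilde O(\sqrt{nT})$ and there is nothing to prove. Otherwise let
$$M=K\big(1+\lceil\lambda^{-1}\log T\rceil\big)+2=O(\log^7T),$$
and choose $C$ so that $m\ge4M$. Put $k=n-m$ and $s=\min\{k+M,\lfloor m/2\rfloor\}$. Divide the memory as follows:

- $M$ slots hold the tickets, arm $1$, and the arm being read;
- $s$ slots form a buffer;
- the other slots permanently hold uniformly random *residents*, fetched in the first pass.

Each slot needs $O(1)$ words. The set $G$ of nonresidents has size $g=k+M+s$. Run Algorithm 4 with
$$\rho_i=\frac1{\sqrt{nT}}\quad(i\notin G),\qquad\rho_i=\min\Big\{\frac1{\sqrt{nT}},\frac{sP}{2gMT}\Big\}\quad(i\in G).$$
There is at least one resident, so $1/T\le\rho\le\lambda^2$.

Given that a probe falls in $G$, its arm is uniform in $G$ and independent of the past. Such arms can thus be drawn in advance. Each pass fills the buffer with $s$ independent uniform elements of $G$. Probes use them in the order in which they were drawn, and the next pass is made when the buffer is empty.

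The number of probes in $G$ is dominated by a binomial variable of mean at most $sP/2$. It exceeds $sP$ with probability at most $e^{-sP/6}\le1/T$, since $s\ge M$. In that event we finish the game arbitrarily, which adds at most $1$ to the regret.

Finally, $i^*\in G$ with probability $g/n$. Lemma 10 gives
$$R(T)\le O(\Lambda^7\sqrt{nT})+\frac{4Mg^2}{ns}\cdot\frac TP.$$
Since $g\le4kM$ and $s\ge\min\{k,m/3\}\ge km/(3n)$, the last term is $\tilde O\big(\frac km\cdot\frac TP\big)$. ∎

## 6 Informal Elaboration on the Lower Bounds

**Missing arms.** Suppose all rewards are zero until a random arm starts paying at a random time. With probability at least $(n-m)/n$, that arm is out of memory. If the orders are unpredictable, a typical absence lasts about $T/P$ rounds, and the player loses that much. This is the idea of Theorem 3.

**Missing statistics.** In the instance above, one reward reveals the best arm. To force a larger loss, we let rewards appear only in short, rare *flashes*. Each flash lights a sparse random subset of a hidden set $U$, and the best arm is lit more often than the others. A player with little memory needs many flashes to notice this bias.

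The player could instead try to profit from each flash by finding any lit arm. But before it sees a reward it cannot tell that a flash is under way, so it can afford to scan only a short window of the stream. We make $U$ a random Cantor-type set. It has $n^{1-o(1)}$ elements, yet most windows of every small scale miss it. Aiming many windows at $U$ takes more information than the player can store. Thus most flashes go unnoticed.

## 7 Lower Bound Analysis

In both proofs the hard distribution does not depend on the algorithm. We may therefore fix the algorithm's random string and treat it as deterministic.

### 7.1 The cost of missing arms

*Proof of Theorem 3.* The term $\Omega(\sqrt{nT})$ holds without memory constraints [ACFS02, Theorem 5.1]. For the other term, let $k=n-m$ and give the passes independent uniform orders.

Run the algorithm on all-zero rewards. Place $k$ tokens on distinct arms. Whenever an arm carrying a token is read, let the player update its memory, and then move the token to the smallest unstored arm carrying no other token. Such an arm exists, and it may be the same one. In this way, no arm carries a token while it is pulled.

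A *stay* lasts from one placement of a token to its next placement, or to the end of the game. When $u$ arms remain in a pass, the next one carries a token with conditional probability at most $\min\{1,k/u\}$. So the number $S$ of stays satisfies
$$\mathbb ES\le k+P\sum_{u=1}^n\min\{1,k/u\}\le2Pk\log(en/k).$$
Let $d_1,\dots,d_S$ be the numbers of pulls made during the stays. They sum to $kT$.

For $(i,s)\in[n]\times[T]$, consider the instance in which arm $i$ pays $1$ from round $s$ on and all other rewards are zero. The execution agrees with the all-zero one until $i$ is pulled in some round $t\ge s$. Hence, if $i$ carries a token at the pull of round $s$, the regret is at least the remaining length of that stay. The average regret over $(i,s)$ and the orders is at least
$$\frac1{nT}\,\mathbb E\sum_{a=1}^S\frac{d_a^2}{2}\ge\frac{(kT)^2}{2nT\,\mathbb ES}\ge\frac{kT}{4nP\log(en/k)},$$
by the Cauchy–Schwarz and Jensen inequalities. ∎

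### 7.2 Hard instances for small memory

We turn to Theorem 4. The player is given the round number and its position in the stream for free, and has unlimited memory within a round. For bounded $n$, the theorem follows from Theorem 3. So assume that $n$ is large, and set
$$h=\lceil\sqrt{\log n}\rceil,\qquad b=128\lfloor n^{1/h}/128\rfloor,\qquad x=W+4\log T+5,\qquad Q=b(x+1).$$

Identify arms $1,\dots,b^h$, in order, with the leaves of a complete $b$-ary tree of depth $h$. Split the children of each internal node into groups of $128$. Independently in each group, *mark* one uniformly chosen child. Let $U$ be the set of leaves for which every node on the path from the root, other than the root itself, is marked. Then
$$|U|=(b/128)^h\ge n/256^h,\qquad b\le e^{\sqrt{\log n}}.\tag{9}$$

**Lemma 11.** *Fix $k$ disjoint intervals of $[n]$. With probability at least $1-e^{-x}$, at most $k/64+Q$ of them meet $U$.*

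*Proof.* Intersect each interval with the leaves. If the result is nonempty, assign it to the lowest node whose subtree contains it. An interval assigned to an internal node crosses a boundary between consecutive children. So each node receives at most $b$ intervals.

An interval can meet $U$ only if its node is the root or is marked. Let $Y$ be the number of intervals assigned to marked nodes. It is a sum of independent variables in $[0,b]$, one for each group, and $\mathbb EY\le k/128$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{Y/b}\le e^{k/(64b)}$. Markov's inequality gives $\Pr[Y\ge k/64+bx]\le e^{-x}$. The root adds at most $b$ intervals. ∎

Now put
$$M=\lceil256QP\rceil,\qquad N_0=\frac{|U|}{3200\,mx},\qquad N=\min\{N_0,P\},\qquad q=\frac1{32m}.$$
By (9) and $x=O(W)$, it suffices to prove
$$R(T)=\Omega\Big(\frac{NT}{QP}\Big).\tag{10}$$
If $N_0<1$, then $NT/(QP)\le T/P$. If $M>T$, then $NT/(QP)=O(n)=O(\sqrt{nT})$. Theorem 3 covers both cases, so assume $N_0\ge1$ and $M\le T$. In particular $P\le T$.

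Divide time into $M$ *periods* of $d=\lfloor T/M\rfloor$ rounds. Each period is independently a *flash* with probability $\phi=N/M$, and is *dark* otherwise. Let $N_f$ be the number of flashes, so $\mathbb EN_f=N$. An arm that is *lit* in a flash pays $1$ throughout that period. All other rewards are zero. We use two distributions.

- **Null.** In each flash, each arm of $U$ is lit independently with probability $q$.
- **Planted.** In addition, one arm $i$ is chosen uniformly from $U$ at the start. In each flash it is forced to be lit, independently with probability $1/2$.

A *hit* is a period in which the player receives a nonzero reward. A *configuration* consists of the memory contents and the stream position. There are at most $2^W(nP+1)\le2^{W+1}T^2$ configurations.

### 7.3 Counting the hits

**Lemma 12.** *Under the null distribution, the expected number of hits is at most $N/10$.*

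*Proof.* The *window* of a period is the set of arms the player would read in it if all rewards in that period were zero. It is determined by the period and the configuration at its start. Call the period *exposed* if its window meets $U$.

If a flash is not exposed and no arm stored at its start is lit, then the player sees only zeros in it. The expected number of flashes in which an initially stored arm is lit is at most $Nmq=N/32$. It remains to count the exposed flashes.

Choose a first period, a last period and a starting configuration, and simulate the player on zero rewards between them. If no pass ends during the simulation, the windows are disjoint intervals of $[n]$. This defines at most $2^{W+1}T^4\le e^x/64$ families of intervals, none of which depends on $U$. With probability at least $63/64$, the conclusion of Lemma 11 holds for all of them.

In the actual execution, delete the flashes and the at most $P$ periods in which a pass ends. The remaining periods form at most $N_f+P+1$ runs of consecutive periods. The windows of each run form one of the families above. Hence the expected number of exposed dark periods is at most
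$$\frac M{64}+P+\frac M{64}+Q(N+P+1)\le\frac M{32}+4QP\le\frac{3M}{64},$$
where the first term accounts for the exceptional sets $U$.

Whether a period is a flash is independent of whether it is exposed. So the expected number of exposed flashes is at most $\frac{\phi}{1-\phi}\cdot\frac{3M}{64}\le N/16$. Finally, $1/32+1/16<1/10$. ∎

The next lemma uses a hide-and-seek argument in the style of [Sha14].

**Lemma 13.** *Under the planted distribution, the expected number of hits is at most $N/5$.*

*Proof.* Fix $U$ and the set of flashes. For each period, record the final configuration and whether there was a hit. Let $\mathbb P_0$ be the law of this sequence under the null distribution, and $\mathbb P_i$ its law when arm $i$ is planted.

Consider a flash and fix the configuration at its start. Its record $Y$ is a function of the indicators $(X_i)_{i\in U}$ of the lit arms, and takes at most $e^x$ values. Let $\nu$ be the null law of $Y$, and let $\nu_i$ be its law given $X_i=1$. The $X_i$ are independent under the null distribution, so
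$$q\sum_{i\in U}\mathrm{KL}(\nu_i\|\nu)\le\sum_{i\in U}I(X_i;Y)\le H(Y)\le x.$$

When $i$ is planted, $Y$ has law $\bar\nu_i=(\nu+\nu_i)/2$. This law minimizes $\mathrm{KL}(\nu\|\cdot)+\mathrm{KL}(\nu_i\|\cdot)$. Comparing with the value at $\nu$ gives $\mathrm{KL}(\nu\|\bar\nu_i)\le\mathrm{KL}(\nu_i\|\nu)$. Dark periods contribute no divergence, so the chain rule yields
$$\frac1{|U|}\sum_{i\in U}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{N_f\,x}{q|U|}=\frac{N_f}{100N_0}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{N_f/(200N_0)}$. The number of hits lies in $[0,N_f]$. Removing the conditioning, planting increases its expectation by at most
$$\frac{\mathbb EN_f^{3/2}}{\sqrt{200N_0}}\le\sqrt{\frac{\mathbb EN_f\cdot\mathbb EN_f^2}{200N_0}}\le N\sqrt{\frac{N+1}{200N_0}}\le\frac N{10}.$$
Now apply Lemma 12. ∎

### 7.4 Regret lower bound

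*Proof of Theorem 4.* Under the planted distribution, the planted arm earns at least $Nd/2$ in expectation. By Lemma 13, the player earns at most $Nd/5$. Since $d\ge T/(2M)=\Omega(T/(QP))$, the expected regret satisfies (10), and so does the regret on some fixed instance. ∎

## References

- **[AB09]** J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
- **[ACFS02]** P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32(1), 2002.
- **[AFK+26]** H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113.
- **[AKP22]** A. Agarwal, S. Khanna, P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT 2022.
- **[ALNS17]** A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT 2017.
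- **[AT18]** J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT 2018.
- **[AW20]** S. Assadi, C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC 2020.
- **[BCC26]** N. Brukhim, N. Cesa-Bianchi, C. Ciliberto. Lookahead identification in adversarial bandits: Accuracy and memory bounds. arXiv:2603.00803.
- **[BGI+23]** A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala. Online learning and bandits with queried hints. ITCS 2023.
- **[BGW+26]** V. Braverman, S. Garg, C. Wang, D. Woodruff, S. Zhou. Online learning with limited information in the sliding window model. SODA 2026.
- **[DDKP14]** O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC 2014.
- **[Gan26]** C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.
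- **[HYZ25]** Y. He, Z. Ye, C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. SODA 2025; arXiv:2405.19752.
- **[LSPY18]** D. Liau, Z. Song, E. Price, G. Yang. Stochastic multi-armed bandits in constant space. AISTATS 2018.
- **[MPK21]** A. Maiti, V. Patil, A. Khan. Multi-armed bandits with bounded arm-memory: Near-optimal guarantees for best-arm identification and regret minimization. NeurIPS 2021.
- **[PR23]** B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS 2023.
- **[PZ23]** B. Peng, F. Zhang. Online prediction in sub-linear space. SODA 2023.
- **[Sha14]** O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS 2014.
- **[SLJ22]** M. Shi, X. Lin, L. Jiao. Power-of-2-arms for bandit learning with switching costs. MobiHoc 2022.
- **[Wan23]** C. Wang. Tight regret bounds for single-pass streaming multi-armed bandits. ICML 2023.
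- **[XWH+26]** S. Xing, K. Wu, H. He, Y. Guo, Y. Shi. Agentic group evolution for frontier scientific discovery. arXiv:2612.00750.
- **[XZ21]** X. Xu, Q. Zhao. Memory-constrained no-regret learning in adversarial multi-armed bandits. IEEE Trans. Signal Process. 69, 2021.
- **[YZZ25]** Z. Ye, C. Zhang, J. Zhao. Tight gap-dependent memory-regret trade-off for single-pass streaming stochastic multi-armed bandits. arXiv:2503.02428.
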